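\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ber}{Ber}

\title{Predicting Performative Events on a Social Network\\ Can Require a Near-Census}
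\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people react only to their own forecasts, calibrated predictors can be learned from a sample whose size does not depend on the population. We show that this can fail almost completely once people also react to the forecasts of a few others. For every $\delta>0$, we construct random $n$-person networks in which everyone follows the same known, Lipschitz response to a constant number of forecasts. Take any fixed class of models that store $S$ bits and inspect $Q\geq1$ people per forecast, with $(S+1)Q\leq n^{1-\delta}$. With high probability, every deterministic model in the class misses the outcome probabilities it induces by more than $1/60$ on average. Every mixture fails a single, fixed calibration test that reads the same forecasts as the people do. The bound is unconditional, and it is nearly optimal in each of $S$ and $Q$. With a smaller constant error, it holds when each person reacts to just two others. We complement it with a learning algorithm whose sample size and probe count are independent of $n$ when influence can be cut into small pieces, as it can when each person reacts to one other.
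\end{abstract}

\section{Introduction}

A forecast about one person seldom affects that person alone. A high risk score for one student draws a counselor's time away from her classmates. A downgrade of one bank changes the prospects of its counterparties. In each case, the event being predicted depends on the predictions issued for a handful of others.

Predictions that move their own targets are called \emph{performative} \citep{pzmh}, and it is an old question whether they can be valid. \citet{morgenstern} doubted it. \citet{simon} and \citet{gm} replied that valid forecasts exist whenever the response is continuous, by Brouwer's theorem. \citet{perdomo} recently supplied an algorithmic answer: calibrated predictors can be learned from about as few samples as in supervised learning, however strongly people react.

The existence argument allows everyone to react to everyone else's forecast. The learning result assumes that each outcome depends on one forecast only. This leaves open the case that makes the events social:

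\begin{center}
\emph{Can a valid predictor still be learned from a sample\\ when people react to one another's forecasts?}
\end{center}

We show that in general it cannot. There are sparse networks, with a Lipschitz response known to the forecaster, on which valid forecasts exist but cannot be produced without nearly a census of the population. The obstacle is a lack of information, so more computation does not help. Neither does randomizing over models, the device that has recently removed other obstacles in performative prediction.

\subsection{Overview of Technical Results}

There are $n$ people. Person $v$ has features $x_v$ and an ordered list $I(v)$ of \emph{influencers}. The forecaster publishes $p\in[0,1]^n$, after which the outcome $y_v\in[0,1]$ is drawn from a distribution $\cD_y(x_v,p_v,p_{I(v)})$. We write $g_v(p)$ for its mean. With empty lists, this is the model of \citet{perdomo}. The calibration tests in that paper see everything that determines the law of the outcome, and we keep this convention.

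\begin{definition}
A \emph{test} is a function $c_v(p)=c(x_v,p_v,p_{I(v)})\in[-1,1]$ that is continuous in the forecasts. Set
\[
\err(p,c)=\frac1n\sum_v c_v(p)\big(g_v(p)-p_v\big),\qquad
\gap(p)=\frac1n\sum_v\big|g_v(p)-p_v\big|.
\]
A random forecast vector $p$ is \emph{$\eps$-performatively multicalibrated} with respect to a class $\cC$ of tests if $|\E\err(p,c)|\leq\eps$ for all $c\in\cC$.
\end{definition}

A predictor computes $p_v$ by \emph{probing} people of its choice, and each probe reveals one person's features and ties. We count the number $Q$ of probes per forecast and the number $S$ of bits in the trained model. For a known continuous response there are two trivial solutions. One probes everyone and computes a fixed point, so $Q=n$. The other stores an approximate fixed point in a table, so $S=O(n)$. Our main result says that neither can be improved by a polynomial factor.

\begin{theorem*}[Informal; see Theorem~\ref{thm:main}]
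For every $\delta>0$ there are a Lipschitz response with a constant number of influencers, a test $c^\star$, and a distribution over $n$-person networks with the following property. Fix any class of $2^S$ predictors that make $Q\geq1$ probes per forecast, where
\[
(S+1)\,Q\leq n^{1-\delta}.
\]
With high probability, every deterministic predictor in the class has $\gap(p)>1/60$, and no mixture over the class is $1/100$-performatively multicalibrated with respect to $\{c^\star\}$.
\end{theorem*}

The model may be selected after seeing the entire population. Thus the theorem rules out compact valid models, in addition to efficient ways of finding them. Taking $S=0$ also rules out models of any size that are trained and evaluated using $n^{1-\delta}$ probes in total. Feedback is the only source of difficulty here: a single probe reveals exactly how a person's outcome probability depends on the forecasts.

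The test $c^\star$ reads the influencers' forecasts, and the statement about mixtures needs this. For a fixed finite class of tests that read only $(x_v,p_v)$, Perdomo's reduction still gives a calibrated mixture, provided that one draw from it is deployed to everyone. For an auditor who cannot see others' forecasts, our theorem says that each deterministic predictor is refuted by a weighting tailored to it. That weighting is $v\mapsto\mathrm{sign}(g_v(p)-p_v)$, and it costs only a constant factor more probes than the predictor.

We also locate where the difficulty begins.

\begin{theorem*}[Informal; see Section~\ref{sec:alg} and Corollary~\ref{cor:two}]
Suppose we are given an $\eta$ fraction of the people such that, once their forecasts are frozen, everyone is influenced directly or indirectly by at most $M$ people. Then for any unknown response and any finite $\cC$, an $(\eta+\eps)$-multicalibrated mixture that makes $M$ probes per forecast can be learned from $O(\log(2|\cC|)/\eps^2)$ samples. With one influencer per person, such a set exists with $M=O(1/\eta)$. With two, the lower bound above holds at some constant error depending on $\delta$.
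\end{theorem*}

There is a similar threshold in the strength of feedback. For a known response with boundedly many influencers and Lipschitz constant at most $1$ in the sup norm, a constant number of probes suffices at any constant error. For every constant greater than $1$, the lower bound holds at some constant error.

\paragraph{Proof idea.} A long chain of people who copy each other is not a hard instance, because the forecaster can give up on a small fraction of them and break the chain. We need a dependence that survives such cuts. We give each person a hidden string of $\Theta(\log n)$ bits, of which only the first is visible. The ties are planted so that people can estimate how the \emph{whole} forecast vector correlates with the hidden bits, by polling a constant number of others. They respond so that a forecast that tracks one bit is answered by outcomes that track a later one. We show that the only approximate fixed points are at the end of the string. Finally, the ties act as a secret-sharing scheme: each step along the string multiplies the number of probes needed to learn anything, and the last bits are out of reach.

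\subsection{Related Work}

\paragraph{Performative Prediction.} Our starting point is \citet{perdomo}, who brought multicalibration \citep{hkrr} and outcome indistinguishability \citep{oi} to this area. \citet{fp1,fp2} show that performatively stable mixtures can be learned under arbitrary feedback. Stability compares a mixture with fixed benchmark models on average. It does not require the deployed forecasts to be close to the probabilities they induce, so those results are consistent with ours. \citet{acpsy} prove PPAD-hardness and exponential query bounds for finding a single stable model once sensitivity exceeds one. Their query bounds, like those of \citet{hpv} and \citet{rubinstein}, concern an unknown high-dimensional map. Here the response is known and has constant size, and the resource is information about the population.

\paragraph{Local Equilibria on Networks.} Our predictors are local computation algorithms \citep{rtvx} with advice. The gap is an average-case notion of equilibrium, in the spirit of \citet{bpr}, who ask about its computational complexity. The closest precursors we know of are qualitative. \citet{st} construct a Bayesian game with no measurable approximate equilibrium, and \citet{bst} study related rules for group actions. In the other direction, \citet{hl} obtain approximate equilibria for hyperfinite information structures, which can be cut into finite pieces. \citet{hrt} show that the same condition governs symmetric local coordination on finite networks. Their obstruction disappears given one public bit, whereas ours survives public randomness and $n^{1-\delta}$ probes. We are not aware of an earlier polynomial probe lower bound for fixed points at constant average error with constantly many influencers.

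\paragraph{Techniques.} The map in Lemma~\ref{lem:map} is modeled on the Lipschitz maps without approximate fixed points of \citet{ls} and on the path construction of \citet{hpv}. Our polls are noisy linearity tests \citep{blr,hastad}. Hiding information in an expanding linear system follows \citet{bot}. Handling advice by running a predictor on many inputs is a standard device from time--space tradeoffs; see \citet{cglq}. Our algorithm combines Perdomo's online-to-batch argument with the fixed-point step of defensive forecasting \citep{vts,kf}.

\section{Preliminaries}

\paragraph{Populations.} A population consists of the people $[n]$, their features, and their lists of influencers. Lists may contain repetitions. The response has \emph{sensitivity} $L$ if $|g_v(p)-g_v(p')|\leq L\|p-p'\|_\infty$ for all $v,p,p'$. If every $g_v$ is continuous, Brouwer's theorem gives a vector with $\gap(p)=0$.

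\paragraph{Predictors.} A probe of $w$ returns $x_w$, the list $I(w)$, and all pairs $(u,i)$ such that $w$ is the $i$th influencer of $u$. Ties can therefore be followed in both directions. A \emph{$Q$-probe predictor} takes a name $v\in[n]$, adaptively probes at most $Q$ people anywhere in the population, and outputs $p_v$. Its computation is unrestricted. A randomized predictor also reads an unlimited random string shared by all of its evaluations. A \emph{mixture} draws one predictor and deploys it to everyone.

A model with $S$ trainable bits is a class of at most $2^S$ predictors, fixed before the population is drawn. Training may select any member of the class, or any mixture of members, by any method.

\paragraph{Notation.} We write $z_+=\max(z,0)$, and $\clip_J$ for the projection onto an interval $J$. Logarithms are natural unless a base is shown. In Sections~\ref{sec:struct} and~\ref{sec:lower}, $\delta\in(0,1)$ is fixed, constants may depend on it, and $n$ is sufficiently large.

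\section{Algorithmic Results}
\label{sec:alg}

We first describe conditions under which a small sample is enough. They show what a hard instance has to avoid.

\paragraph{Technical Overview.} An online calibration algorithm chooses each forecast so that its current test cannot gain, whatever the outcome. Without spillovers, this is a one-dimensional root-finding problem. With spillovers, the problems of different people are coupled. We decouple them by freezing a few forecasts.

\begin{definition}
Given a set $\cA\subseteq[n]$ of \emph{anchors}, draw an arrow from each $v\notin\cA$ to each of its influencers. We call $\cA$ an \emph{$(\eta,M)$-shield} if $|\cA|\leq\eta n$ and everyone reaches at most $M$ people along arrows, counting themselves.
\end{definition}

In each round of training, the learner deploys a predictor. It then observes the features, forecast, influencers' forecasts, and outcome of one uniformly random person.

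\begin{theorem}
\label{thm:upper}
Suppose that the population has an $(\eta,M)$-shield whose anchors are marked in the features. Let $\cD_y$ be arbitrary and unknown, let $\cC$ be a finite class of tests, and let $\eps,\alpha\in(0,1)$. There is a learner that, after $N\geq32\log(2|\cC|/\alpha)/\eps^2$ rounds, outputs a mixture of $M$-probe predictors which is $(\eta+\eps)$-performatively multicalibrated with respect to $\cC$ with probability at least $1-\alpha$. The mixture is determined by the $N$ observations.
\end{theorem}

The theorem bounds samples and probes. Each forecast also requires solving fixed-point problems of dimension at most $M$.

\paragraph{Example Instantiations.} Without influencers, the empty set is a $(0,1)$-shield and we recover the setting of \citet{perdomo}. Several richer settings have small shields as well.

\begin{proposition}
\label{prop:shields}
For every $\eta\in(0,1)$, an $(\eta,M)$-shield exists in each of the following cases.
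\begin{enumerate}[a)]
\item Everyone has at most one influencer. Here $M=O(1/\eta)$.
\item People arrive in sequence and are influenced only by the previous $m$ arrivals. Here $M=O(m/\eta)$.
\item The network is planar and everyone has at most $\Delta$ influencers. Here $M=O(\Delta/\eta^2)$.
\end{enumerate}
\end{proposition}

Weak feedback is also easy to handle, on every sparse network.

\begin{proposition}
\label{prop:weak}
Let $\eps\in(0,1)$. If the response is known and has sensitivity at most $1$, and everyone has at most $\Delta\geq1$ influencers, then a single predictor achieves $\gap(p)\leq\eps$ with $(\Delta+1)^{O(\log(2/\eps)/\eps)}$ probes.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:upper}.

\section{Structural Results}
\label{sec:struct}

We now build the hard population. The conclusion of this section, Theorem~\ref{thm:struct}, is that every forecast vector with a small gap is correlated with one of two hidden bits.

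\subsection{A Map Whose Approximate Fixed Points Are All at the End}

Let $T\geq1$, and let $e_0,\dots,e_{T+2}$ be the standard basis of $\R^{T+3}$. For $a\in\R^{T+3}$, put
\[
u_t=\big(a_t+a_{t+1}-\tfrac35\big)_+\quad(0\leq t\leq T),\qquad r=\sum_{t=0}^Tu_t.
\]
The vector $u$ locates a peak of $a$, and $r$ measures its strength. Define two functions on $\R$ by the following values and linear interpolation between them:
\[
\lambda(r)=\begin{cases}0&r\leq0.01,\\1&r\geq0.02,\end{cases}
\qquad
\sigma(r)=\begin{cases}-1&r\leq0.02,\\2&r\geq0.03.\end{cases}
\]
For $j\in J=\{-1,0,1,2\}$, let $\pi_j(r)=(1-|j-\sigma(r)|)_+$. This is a probability distribution on at most two consecutive integers. Let $\kappa_j(r)=\lambda(r)\pi_j(r)/r$ for $r>0.01$, and $\kappa_j(r)=0$ otherwise. Each $\kappa_j$ is bounded and Lipschitz. Our map is
\begin{equation}
\label{eq:Phi}
\Phi(a)=(1-\lambda(r))\,e_0+\sum_{j\in J}\kappa_j(r)\sum_{t=0}^Tu_t\,e_{(t+j)_+}.
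\end{equation}
Its value is always a probability vector. It moves a strong peak forward, moves a weak peak backward, and returns to the start if there is no peak.

\begin{lemma}
\label{lem:map}
If $\|a-\Phi(a)\|_\infty\leq1/20$, then $\max(a_{T+1},a_{T+2})\geq0.3$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(a)$ and $m_t=\Phi_t+\Phi_{t+1}$. Since $|a_t+a_{t+1}-m_t|\leq0.1$, for $0\leq t\leq T$ we have
\[
\text{(i)}\quad u_t>0\ \Longrightarrow\ m_t>\tfrac12,
\qquad\qquad
\text{(ii)}\quad m_t\geq\tfrac34\ \Longrightarrow\ r\geq0.05.
\]

Suppose that $r\leq0.02$, so that $\sigma(r)=-1$. By (ii), $\Phi\neq e_0$. Hence $u\neq0$, and the largest $t$ with $u_t>0$ is at least $2$. But then $\Phi$ is supported on $\{0,\dots,t-1\}$, so $m_t=0$. This contradicts (i).

Therefore $r>0.02$ and $\lambda(r)=1$. Two disjoint pairs cannot both have mass above $1/2$, so by (i) the vector $u$ is supported on at most two consecutive indices. Thus $\Phi$ is the law of $(X+X')_+$, where $X\sim u/r$ and $X'\sim\pi(r)$ are independent and each is supported on two consecutive integers. The sum is supported on three consecutive integers. The probabilities of the two extreme ones have product at most $1/16$, so one of them is at most $1/4$. It follows that $m_t\geq3/4$ for some $0\leq t\leq T+1$.

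If $t\leq T$, then (ii) gives $\sigma(r)=2$. Let $t'$ be the smallest index with $u_{t'}>0$. Then $\Phi$ vanishes below $t'+2$, so $m_{t'}=0$, again contradicting (i). Hence $t=T+1$, and $a_{T+1}+a_{T+2}\geq0.65$.
\end{proof}

\subsection{A Population That Implements the Map}

\paragraph{Constants.} For $x\in[-1,1]$ and a real vector $U=(U^j)_{j\in J\cup\{*\}}$, define
\[
H(x,U)=\clip_{[-1,1]}\Big((1-\lambda(U^*))\,x+\sum_{j\in J}\kappa_j(U^*)\clip_{[-4,4]}(U^j)\Big).
\]
This function is $L_0$-Lipschitz in $U$ in the sup norm, for an absolute constant $L_0\geq1$. Set
\[
\zeta=\frac1{400L_0},\qquad\gamma=\lceil6/\delta\rceil,\qquad K=4\gamma\,2^{\lceil64/\delta\rceil}.
\]
Let $\psi(z)=(2z-\frac35)_+$, and note that $\psi(z)\leq\frac53z^2$. Since $\psi$ vanishes near zero, $\psi(z)/z^K$ is continuous on $[-1,1]$. By the Weierstrass theorem there is a polynomial $h(z)=\sum_{k=K}^{K'}h_kz^k$ with
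\begin{equation}
\label{eq:poly}
|h(z)-\psi(z)|\leq\zeta z^2,\quad\text{and hence}\quad|h(z)|\leq3z^2,\qquad\text{for }|z|\leq1.
\end{equation}
One last constant $D$ is chosen in Lemma~\ref{lem:conc}. Only the following two parameters depend on $n$:
\[
T=\Big\lfloor\frac\delta{16}\log_2n\Big\rfloor-3,\qquad\beta=n^{-\delta/8}.
\]
They satisfy $2^{T+3}\leq\beta^{-1/2}$.

\paragraph{Hidden Strings.} Each person $v$ receives independent uniform signs $b_0(v),\dots,b_{T+2}(v)$. We call $t$ the \emph{level} of $b_t(v)$. The only feature is $x_v=b_0(v)$. Write $b_t^j(v)=b_{(t+j)_+}(v)$ for $j\in J$, and $b_t^*(v)=1$.

\paragraph{Panels.} A \emph{pattern} is a triple $(j,\xi,o)$ with $j\in J\cup\{*\}$, $\xi\in\{\pm1\}$, and $o\in\{0,1\}^k$ for some $K\leq k\leq K'$. Each person owns $D$ \emph{panels} of each pattern. Let $B$ be the total number of panels per person, a constant.

A panel $e$ with owner $v$ and pattern $(j,\xi,o)$ has $k$ \emph{seats}, filled by members $(w_1,\dots,w_k)\in[n]^k$. Its \emph{checks} and its \emph{weight} are
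\[
s_{e,t}=b_t^j(v)\prod_{i=1}^kb_{t+o_i}(w_i)\quad(0\leq t\leq T),
\qquad
\omega_e=\prod_{t=0}^T\big(1+\xi\zeta\,s_{e,t}\big).
\]
Given the strings, panels are filled independently, and each tuple of members is drawn with probability proportional to its weight. The list $I(v)$ consists of the members of $v$'s panels in a fixed order. Its length is a constant $\Delta$.

\paragraph{Response.} Given forecasts $p$, let $q=2p-1\in[-1,1]^n$. Let $M_v^{j,\xi,o}(q)$ be the average of $\prod_iq_{w_i}$ over the $D$ panels of $v$ with pattern $(j,\xi,o)$. Set
\begin{equation}
\label{eq:response}
\widetilde U_v^j(q)=\sum_{k=K}^{K'}\frac{h_k}{2^k}\sum_{o\in\{0,1\}^k}\frac{M_v^{j,+,o}(q)-M_v^{j,-,o}(q)}{2\zeta},
\qquad
g_v(p)=\frac{1+H\big(x_v,\widetilde U_v(q)\big)}2,
\end{equation}
and let $y_v\sim\Ber(g_v(p))$. Thus $g_v(p)=g(x_v,p_{I(v)})$ for one Lipschitz function $g$ that does not depend on $v$ or $n$. The hidden bits affect outcomes only through the choice of ties.

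\subsection{Valid Forecasts Encode the Last Bits}

For $q\in\R^n$ and $A\subseteq\{0,\dots,T+2\}$, let $\widehat q(A)=\frac1n\sum_wq_w\prod_{t\in A}b_t(w)$. Write $A+1=\{t+1:t\in A\}$. Expanding the weight of a panel shows that, for any $q^1,\dots,q^k\in\R^n$,
\begin{equation}
\label{eq:fourier}
\frac1{n^k}\sum_{w\in[n]^k}\omega_e\prod_{i=1}^kq^i_{w_i}
=\sum_{A\subseteq\{0,\dots,T\}}(\xi\zeta)^{|A|}\prod_{t\in A}b_t^j(v)\prod_{i=1}^k\widehat{q^i}(A+o_i).
\end{equation}

Call the strings \emph{balanced} if $|\widehat{\mathbf1}(A)|\leq\beta$ for every nonempty $A$. By Hoeffding's inequality,
\begin{equation}
\label{eq:balanced}
\Pr[\text{not balanced}]\leq2^{T+4}\exp\big(-n^{1-\delta/4}/2\big).
\end{equation}
We record two consequences of balance. First, the Gram matrix of the functions $w\mapsto\prod_{t\in A}b_t(w)$ has norm at most $1+2^{T+3}\beta\leq2$. Hence
\begin{equation}
\label{eq:bessel}
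\sum_A\widehat q(A)^2\leq2\qquad\text{for all }q\in[-1,1]^n.
\end{equation}
Second, for $P\subseteq[n]$ let $Z_e(P)=n^{-k}\sum_{w\in([n]\setminus P)^k}\omega_e$. If $|P|\leq\beta n$, the indicator of $[n]\setminus P$ has coefficients of size at most $2\beta$ at nonempty sets. Since $2^{T+1}(2\beta)^{K-1}=O(n^{-2})$, identity \eqref{eq:fourier} gives, uniformly in $e$ and $P$,
\begin{equation}
\label{eq:Z}
Z_e(P)=(1-|P|/n)^k\big(1+O(n^{-2})\big).
\end{equation}
In particular, the normalizing constant $Z_e(\emptyset)$ of each panel is $1+O(n^{-2})$.

Forecasts may depend on the ties, so we need the polls to be accurate for all forecast vectors at once. Let $\overline U_v(q)$ be the mean of $\widetilde U_v(q)$ over the panels, with the strings and $q$ held fixed. The next lemma is a union bound, proved in Appendix~\ref{app:conc}.

\begin{lemma}
\label{lem:conc}
If $D$ is a large enough constant, then with probability $1-o(1)$,
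\[
\frac1n\sum_v\big\|\widetilde U_v(q)-\overline U_v(q)\big\|_\infty\leq\zeta\qquad\text{for all }q\in[-1,1]^n.
\]
\end{lemma}

For a forecast vector $p$, let $a_t(p)=\frac1n\sum_v(2p_v-1)b_t(v)$ be its correlation with level $t$.

\begin{theorem}
\label{thm:struct}
With probability $1-o(1)$, every $p\in[0,1]^n$ with $\gap(p)\leq1/60$ satisfies
\[
\max\big(a_{T+1}(p),a_{T+2}(p)\big)\geq0.3.
\]
\end{theorem}

\begin{proof}
Assume that the strings are balanced and that the conclusion of Lemma~\ref{lem:conc} holds. Fix $p$, let $q=2p-1$ and $a=a(p)$, and define $u$ and $r$ from $a$ as before. For $A\subseteq\{0,\dots,T\}$, put $z_A=\frac12(\widehat q(A)+\widehat q(A+1))$. Then $u_t=\psi(z_{\{t\}})$, and $\sum_Az_A^2\leq2$ by \eqref{eq:bessel}.

Apply \eqref{eq:fourier} and \eqref{eq:Z} to the definition \eqref{eq:response}. Taking the difference of the two signs removes the sets of even size, and averaging over $o$ turns the last product in \eqref{eq:fourier} into $z_A^k$. We obtain
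\[
\overline U_v^j(q)=\sum_{|A|\text{ odd}}\zeta^{|A|-1}\,h(z_A)\prod_{t\in A}b_t^j(v)+O(n^{-2}).
\]
By \eqref{eq:poly}, the sets with $|A|\geq3$ contribute at most $6\zeta^2$ in absolute value. The singletons contribute
\[
U_v^j:=\sum_{t=0}^Tu_t\,b_t^j(v)
\]
up to an error of $2\zeta$. Hence $\|\overline U_v(q)-U_v\|_\infty\leq3\zeta$.

Now $U_v^*=r$ and $|U_v^j|\leq r\leq10/3$. Comparing $H$ with \eqref{eq:Phi} therefore gives
\[
H(x_v,U_v)=\sum_t\Phi(a)_t\,b_t(v).
\]
The outer clipping is inactive because $\Phi(a)$ is a probability vector. If $\gap(p)\leq1/60$, it follows that
\[
\frac1n\sum_v\Big|q_v-\sum_t\Phi(a)_t\,b_t(v)\Big|\leq2\gap(p)+4L_0\zeta\leq\frac1{30}+\frac1{100}.
\]
Correlate the expression inside the absolute value with each level in turn. By balance,
\[
\|a-\Phi(a)\|_\infty\leq\frac1{30}+\frac1{100}+\beta\leq\frac1{20}.
\]
Lemma~\ref{lem:map} completes the proof.
\end{proof}

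\section{Unpredictability Without a Near-Census}
\label{sec:lower}

We can now state the main result. Its test is $c_v^\star(p)=\clip_{[-1,1]}\big(50(g_v(p)-p_v)\big)$.

\begin{theorem}
\label{thm:main}
For every $\delta\in(0,1)$ there are a constant $\Delta$, a Lipschitz function $g:\{\pm1\}\times[0,1]^\Delta\to[0,1]$, and for each large $n$ a distribution over $n$-person populations with $y_v\sim\Ber(g(x_v,p_{I(v)}))$, such that the following holds.

Let $S\geq0$ and $Q\geq1$ be integers with $(S+1)Q\leq n^{1-\delta}$. Let $\cF$ be a class of at most $2^S$ possibly randomized $Q$-probe predictors, fixed before the population is drawn. Then with probability $1-o(1)$ over the population:
\begin{enumerate}[a)]
\item every deterministic predictor in $\cF$ has $\gap(p)>1/60$;
\item every mixture of predictors in $\cF$ has $\E\err(p,c^\star)>1/100$.
\end{enumerate}
The $o(1)$ term depends only on $\delta$ and $n$.
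\end{theorem}

By Theorem~\ref{thm:struct}, it remains to show that such predictors cannot correlate with the last two levels. This takes three lemmas. The first says that small families of panels barely overlap. The \emph{excess} of a family is its number of seats minus its number of distinct members. We call a family $E$ \emph{sparse} if $|E|\leq n^{1-\delta/2}$ and every $F\subseteq E$ has excess at most $\gamma|F|$.

\begin{lemma}
\label{lem:sparse}
With probability $1-o(1)$, the strings are balanced, no one holds more than $\log n$ seats, and every family of at most $n^{1-\delta/2}$ panels is sparse.
\end{lemma}

The proof is in Appendix~\ref{app:sparse}. We denote this event by $\cG$. The second lemma says that the checks of a sparse family, together with all the features, reveal nothing about the last levels of a well-spread set of people.

\begin{lemma}
\label{lem:peel}
Let $E$ be a sparse family and let $t^\star\in\{T+1,T+2\}$. Let $W$ be a set of people that contains at most $\gamma$ distinct members of each panel in $E$. Regard the $b_t(w)$ as formal variables with square $1$. Then no nonempty product of the variables $\{b_{t^\star}(w):w\in W\}$ equals a product of checks from $E$ and variables of level $0$.
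\end{lemma}

\begin{proof}
Suppose that such an identity holds, with each check used at most once. Let $F_t$ be the family of panels $e$ for which some check $s_{e,t'}$ with $t'\geq t$ is used. The check $s_{e,t'}$ involves only levels up to $t'+2$. Since a variable of level $t^\star\geq T+1$ must be produced, $F_{T-1}$ is nonempty.

We claim that $K|F_t|\leq4\gamma|F_{t-2}|$ for every $t\geq2$. Take a seat of a panel $e\in F_t$, held by a person $w\notin W$. In the highest check of $e$ that is used, this seat contributes a variable of $w$ whose level is at least $t$. That variable has to cancel against another occurrence in a check. The same seat contributes different levels to different checks, so the other occurrence comes from a different seat or from the ownership of a panel. In either case, the panel concerned belongs to $F_{t-2}$.

So each of the at least $K|F_t|$ seats of $F_t$ is held by one of three kinds of people.
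\begin{itemize}
\item People with two or more seats in $F_{t-2}$. Their seats number at most twice the excess, hence at most $2\gamma|F_{t-2}|$.
\item People with one seat in $F_{t-2}$ who own a panel in $F_{t-2}$. They hold at most $|F_{t-2}|$ seats.
\item People in $W$ with one seat in $F_{t-2}$. They hold at most $\gamma|F_{t-2}|$ seats.
\end{itemize}
This proves the claim. Iterating it from $t=T-1$ gives
\[
|E|\geq\big(K/4\gamma\big)^{\lfloor(T-1)/2\rfloor}\geq2^{32(T-2)/\delta}\geq2^{-192/\delta}n^2,
\]
which contradicts $|E|\leq n^{1-\delta/2}$.
\end{proof}

The third lemma turns this algebraic fact into a statement about adaptive predictors. Some care is needed, because a predictor also learns which ties are absent.

\begin{lemma}
\label{lem:hide}
Fix a deterministic $Q$-probe predictor and $t^\star\in\{T+1,T+2\}$. Let $\ell\geq\log n$ be an integer with $\ell Q\leq n^{1-3\delta/4}$. Then the predictor's forecast vector $p$ satisfies
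\[
\Pr\big[\cG\text{ and }a_{t^\star}(p)\geq0.3\big]\leq12\,e^{-\ell/50}.
\]
\end{lemma}

\begin{proof}
We strengthen probes so that a probe of $w$ reveals $x_w$ and every panel that $w$ owns or sits on, with all of its members.

Fix a set $W$ of $\ell$ people and run the predictor on each of them. The combined transcript $\tau$ determines the set $P$ of probed people, the family $E$ of revealed panels, and the values $q_w=2p_w-1$ for $w\in W$. Note that $|P|\leq\ell Q\leq\beta n$. Call $\tau$ \emph{good} if $E$ and $W$ satisfy the hypotheses of Lemma~\ref{lem:peel}. Say that the run \emph{succeeds} if $\sum_{w\in W}q_wb_{t^\star}(w)\geq\ell/5$. We first show that
\begin{equation}
\label{eq:success}
\Pr[\text{the strings are balanced, $\tau$ is good, and the run succeeds}]\leq6\,e^{-\ell/50}.
\end{equation}

\emph{Step 1: the likelihood of a transcript.} A feasible transcript $\tau$ occurs exactly when the features on $P$ are as recorded, the panels in $E$ have the recorded members, and no other panel has a member in $P$. For strings $b$ that agree with the recorded features,
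\[
\Pr(\tau\mid b)=\prod_{e\in E}\frac{\omega_e}{n^{k_e}Z_e(\emptyset)}\prod_{e\notin E}\frac{Z_e(P)}{Z_e(\emptyset)},
\]
where $k_e$ is the number of seats of $e$. Let $\Pr_0$ be the law in which the strings are uniform and all seats are filled uniformly and independently of everything else. For the same $b$,
\[
\Pr\nolimits_0(\tau\mid b)=\prod_{e\in E}n^{-k_e}\prod_{e\notin E}(1-|P|/n)^{k_e}.
\]
Define a measure by $\nu(b,\tau)=\Pr_0(b,\tau)\prod_{e\in E}\omega_e$. There are only $Bn$ panels, so \eqref{eq:Z} gives
\begin{equation}
\label{eq:compare}
\tfrac12\,\nu(b,\tau)\leq\Pr(b,\tau)\leq2\,\nu(b,\tau)\qquad\text{for all balanced }b.
\end{equation}

\emph{Step 2: good transcripts have $\nu$-mass at most $3$.} Balanced strings contribute at most $2$, by \eqref{eq:compare}. For good $\tau$ we have $\prod_{e\in E}\omega_e\leq2^{(T+1)n^{1-\delta/2}}$. By \eqref{eq:balanced}, unbalanced strings therefore contribute at most
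\[
2^{T+4}\exp\big(-n^{1-\delta/4}/2\big)\,2^{(T+1)n^{1-\delta/2}}\leq1.
\]

\emph{Step 3: the bits on $W$ are uniform.} Fix a good $\tau$. The density of $\nu(\cdot\mid\tau)$ is a function of the checks from $E$ and the variables of level $0$. It is therefore a linear combination of their products. By Lemma~\ref{lem:peel}, it is orthogonal to every nonempty product of $\{b_{t^\star}(w):w\in W\}$. So under $\nu(\cdot\mid\tau)$ these $\ell$ bits are independent and uniform, while the $q_w$ are fixed. By Hoeffding's inequality, the run succeeds with conditional probability at most $e^{-\ell/50}$. Together with Step 2 and \eqref{eq:compare}, this proves \eqref{eq:success}.

\emph{Step 4: a random set $W$.} Now draw $W$ uniformly among the sets of size $\ell$, independently of the population. Fix any strings and panels for which $\cG$ holds and $a_{t^\star}(p)\geq0.3$. The probes reveal at most $\ell Q(B+\log n)\leq n^{1-\delta/2}$ panels, so $E$ is sparse. The probability that some panel has more than $\gamma$ distinct members in $W$ is at most $Bn\,2^{K'}(\ell/n)^\gamma=o(1)$. By Chebyshev's inequality, the run succeeds with probability at least $1-100/\ell$. Hence the event in \eqref{eq:success} holds for at least half of all sets $W$. Averaging \eqref{eq:success} over $W$ proves the lemma.
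\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the population of Section~\ref{sec:struct}. Suppose first that all members of $\cF$ are deterministic. Let $\ell=50(S+\lceil\log n\rceil)$, so that
\[
\ell Q\leq50\lceil\log n\rceil\,n^{1-\delta}\leq n^{1-3\delta/4}.
\]
Apply Lemma~\ref{lem:hide} to each predictor and each of the two levels. The probability that $\cG$ holds and some predictor has $\max(a_{T+1}(p),a_{T+2}(p))\geq0.3$ is at most $2^{S+1}\cdot12\,e^{-S}/n\leq24/n$. By Theorem~\ref{thm:struct} and Lemma~\ref{lem:sparse}, the probability that some predictor has $\gap(p)\leq1/60$ is thus at most some $\eps_n=o(1)$ that does not depend on $\cF$. This proves a).

For b), fixing the random strings of all predictors gives a deterministic class, to which the bound $\eps_n$ applies. By Markov's inequality, with probability at least $1-\sqrt{\eps_n}$ over the population, each predictor has $\gap(p)>1/60$ with probability at least $1-\sqrt{\eps_n}$ over its randomness. For every real $d$,
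\[
d\cdot\clip_{[-1,1]}(50d)\geq\max\big(0,\,|d|-\tfrac1{200}\big).
\]
So every predictor, and hence every mixture, has $\E\err(p,c^\star)\geq(1-\sqrt{\eps_n})(\frac1{60}-\frac1{200})>\frac1{100}$.
\end{proof}

\paragraph{Consequences for Learning.} Suppose that a learner makes $N$ probes and outputs a $Q$-probe predictor of any size. By repeating the training inside each evaluation, with shared randomness, we obtain a single $(N+Q)$-probe predictor. The case $S=0$ then shows that its expected error on $c^\star$ exceeds $1/100$ whenever $N+Q\leq n^{1-\delta}$.

Deployments help little. The response is known, so an outcome under a deployed $Q$-probe predictor can be simulated with $O(Q)$ probes. A learner that deploys and outputs mixtures of $Q$-probe predictors therefore needs $N\geq1$ observations with $NQ=\Omega(n^{1-\delta})$ to reach expected error $1/100$ on this one test. Without influencers, constant $N$ and $Q$ suffice.

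\paragraph{Simple Responses.} The function $g$ is complicated, but its complexity can be moved into the network. It is enough to use truncated linear responses, a standard model of peer effects \citep{bkd}.

\begin{corollary}
\label{cor:two}
Let $\delta\in(0,1)$. There is $\eps>0$ such that the conclusions of Theorem~\ref{thm:main} hold, with both error thresholds replaced by $\eps$ and with the test $c_v(p)=g_v(p)-p_v$, for populations of the following kind. Each person has at most two influencers, and
\[
g_v(p)=\clip_{[0,1]}\big(\alpha_v+\alpha_v'\,p_w+\alpha_v''\,p_{w'}\big).
\]
The coefficients are the person's features and range over a finite set depending only on $\delta$.

For every $\mu>0$, the same holds for a convex combination of this response and $p_v$ that has sensitivity at most $1+\mu$. In that case $\eps$ also depends on $\mu$.
\end{corollary}

The proof is in Appendix~\ref{app:two}. By Section~\ref{sec:alg}, the number two cannot be lowered to one once anchors are marked, and $1+\mu$ cannot be lowered to $1$.

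\section{Discussion and Future Work}

When people react only to their own forecasts, the existence of valid predictions and our ability to learn them go together. Our results show that spillovers separate the two. Simon, Grunberg, and Modigliani's fixed point is present in every population we construct. Yet a forecaster who knows how people behave and has unlimited computation cannot approximate it from a polynomially small share of the population. Any general guarantee against tests that see what people see must therefore use some property of the network or of the response, such as those in Section~\ref{sec:alg}.

The lower bound is a worst-case statement. Its constants are large, and its ties are planted using hidden traits. We do not know whether it holds when ties are drawn uniformly at random and responses are assigned independently. Two quantitative questions also remain. One is whether $n^{1-\delta}$ can be improved to $\Omega(n)$ for a single response. The other is whether the product $(S+1)Q$ can be replaced by a sum, since our tradeoff is known to be nearly tight only at its two ends.

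\appendix

\section{Deferred Proofs}

\subsection{Proofs for Section~\ref{sec:alg}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run exponential weights over the $2|\cC|$ tests $\pm c$, $c\in\cC$. For gains in $[-1,1]$, its regret after $N$ rounds is at most $\sqrt{2N\log(2|\cC|)}$ \citep{cbl}. Let $c^t$ be the weighted average of the tests in round $t$. We construct a vector $p^t$ such that
\begin{equation}
\label{eq:defensive}
c_v^t(p^t)\,(y-p_v^t)\leq\eps/2\qquad\text{for all }v\notin\cA\text{ and }y\in[0,1].
\end{equation}

Give every anchor the forecast $1/2$. Process the remaining strongly connected components of the arrow graph, each after all the components that it points to. On a component $Z$, apply Brouwer's theorem to the map
\[
p_v\mapsto\clip_{[0,1]}\big(p_v+c_v^t(p)\big),\qquad v\in Z,
\]
with earlier forecasts held fixed. At a fixed point, $c_v^t(p)>0$ forces $p_v=1$ and $c_v^t(p)<0$ forces $p_v=0$. So the left side of \eqref{eq:defensive} is nonpositive there. By continuity, some rational point of $[0,1]^Z$ satisfies \eqref{eq:defensive} for all $v\in Z$. Take the first one in a fixed enumeration. The forecast $p_v^t$ then depends only on $c^t$ and the people reachable from $v$, so it needs at most $M$ probes.

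Deploy $p^t$, and let $v$ be the sampled person. Give test $c$ the gain
\[
G_t(c)=\mathbf1\{v\notin\cA\}\,c_v(p^t)\,(y_v-p_v^t).
\]
By \eqref{eq:defensive} and the regret bound, $\sum_tG_t(c)\leq N\eps/2+\sqrt{2N\log(2|\cC|)}$ for every signed test. Given the past, the mean of $G_t(c)$ is within $\eta$ of $\err(p^t,c)$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\alpha$ every signed test satisfies
\[
\frac1N\sum_{t=1}^N\err(p^t,c)\leq\eta+\frac\eps2+2\sqrt{\frac{2\log(2|\cC|/\alpha)}N}\leq\eta+\eps.
\]
The learner outputs the uniform mixture of the $N$ predictors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shields}]
For a), let $m=\lceil2/\eta\rceil$. Following influencers from any person leads to a cycle or to someone with no influencer. Call the number of steps needed that person's depth. Among people of positive depth, anchor the least populous residue class of depths modulo $m$. On each cycle longer than $m$, anchor every $m$th person. This uses at most $2n/m$ anchors, and everyone reaches $O(m)$ people.

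For b), divide the sequence into blocks of length $\lceil m/\eta\rceil$ and anchor the last $m$ people of each complete block.

For c), a planar graph can be split into components of size $O(1/\eta^2)$ by removing at most $\eta n$ vertices \citep{lt}. Take these as anchors. A person reaches only her own component and its influencers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let $p^0=0$ and $p_v^{i+1}=(1-\eps/2)\,g_v(p^i)$. Then $\|p^{i+1}-p^i\|_\infty\leq(1-\eps/2)^i$, so $\gap(p^i)\leq\eps/2+(1-\eps/2)^i$. Take $i=\lceil(2/\eps)\log(2/\eps)\rceil$. The value $p_v^i$ depends only on the people within $i$ steps of $v$ along influencer lists.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\label{app:conc}

Condition on the strings. Each $\widetilde U_v^j$ is a linear combination of the averages $M_v^{j,\xi,o}$, and neither the number of terms nor the coefficients depend on $D$ or $n$. It therefore suffices to fix a pattern and a constant $\theta\in(0,1)$, and to show that for large $D$, with probability $1-o(1)$,
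\[
\frac1n\sum_v|M_v(q)-\E M_v(q)|\leq3\theta\qquad\text{for all }q\in[-1,1]^n.
\]
For fixed $q$ and fixed signs $\chi\in\{\pm1\}^n$, the quantity $\frac1n\sum_v\chi_vM_v(q)$ is an average of $nD$ independent variables in $[-1,1]$. It exceeds its mean by $\theta$ with probability at most $e^{-\theta^2nD/2}$.

Take a union bound over all $\chi$ and all $q$ in a grid that is $\theta/K'$-dense in the sup norm. There are at most $(6K'/\theta)^n$ such pairs, so a large constant $D$ makes the failure probability $o(1)$. This gives the bound $\theta$ on the grid. Moving $q$ to the grid changes each $M_v(q)$ and its mean by at most $\theta$, which gives the bound $3\theta$ everywhere. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}
\label{app:sparse}

By \eqref{eq:balanced}, we may condition on balanced strings. The panels are then independent.

Apply \eqref{eq:fourier} with one vector equal to the indicator of a given person and the others equal to $\mathbf1$. Together with \eqref{eq:Z}, this shows that she holds any given seat with probability $(1+O(n^{-2}))/n$. Her number of seats is thus a sum of independent variables in $[0,K']$, one per panel, with total mean $O(1)$. By the Chernoff bound, it exceeds $\log n$ with probability $\exp(-\Omega(\log n\log\log n))$. A union bound covers all people.

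Next, $\omega_e\leq2^{T+1}$ and $Z_e(\emptyset)\geq1/2$, so the law of each panel is at most $2^{T+2}\leq n$ times the uniform law. Fix a family of $f\leq n^{1-\delta/2}$ panels and fill its seats one at a time, uniformly. Each seat repeats an earlier member with conditional probability at most $K'f/n$, and the excess is the number of repeats. Under the true law, the excess therefore exceeds $\gamma f$ with probability at most $n^f2^{K'f}(K'f/n)^{\gamma f}$.

There are at most $(Bn)^f$ families of size $f$. Since $\delta\gamma/2\geq3$, the total failure probability is at most
\[
\sum_{f\geq1}\Big(B\,2^{K'}(K')^\gamma\,n^{2-\delta\gamma/2}\Big)^f=O(1/n).
\]
This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:two}}
\label{app:two}

Take the response $g$ from Theorem~\ref{thm:main} with parameter $\delta/2$. Formula \eqref{eq:response} defines it as a continuous function of $((1+x_v)/2,\,p_{I(v)})\in[0,1]^{\Delta+1}$. By the lattice form of the Stone--Weierstrass theorem, it is uniformly within $1/120$ of a finite combination of affine functions by maxima and minima.

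Such a combination, clipped to $[0,1]$, is computed by an acyclic circuit of gates $\clip_{[0,1]}(\alpha+\alpha'z+\alpha''z')$. To see this, rescale all affine functions and their partial sums into $[0,1]$ by one increasing affine map, and undo the scaling in the last gate. For the lattice operations on $[0,1]$, use
\[
\max(z,z')=z+\clip_{[0,1]}(z'-z),\qquad\min(z,z')=z-\clip_{[0,1]}(z-z').
\]
Let $G$ be the number of gates, including a constant gate that supplies $(1+x_v)/2$.

Replace each person $v$ of an $n_0$-person hard population by $G$ people, one for each gate, and identify $v$ with the output gate. The circuit of $v$ reads its inputs from the output gates of $v$'s original influencers. Adding fewer than $G$ isolated people gives any desired size $n$. Each probe of the new population can be answered with at most one probe of the old one. Moreover, $n^{1-\delta}\leq n_0^{1-\delta/2}$ for large $n$.

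Errors propagate through a fixed circuit by at most a constant factor $C$. So if $p'$ is the restriction of a new forecast vector $p$ to the output gates, then
\[
\gap_{\mathrm{old}}(p')\leq\frac1{120}+2CG\,\gap_{\mathrm{new}}(p).
\]
Hence $\gap_{\mathrm{old}}(p')>1/60$ implies $\gap_{\mathrm{new}}(p)>\eps_0:=1/(240CG)$. The test $c_v(p)=g_v(p)-p_v$ satisfies $\err(p,c)\geq\gap_{\mathrm{new}}(p)^2\geq0$. The proof of Theorem~\ref{thm:main} now gives both conclusions with $\eps=\eps_0^2/2$.

Finally, let $L\geq1$ bound the sensitivity of the gates, and put $\theta=\min(1,\mu/L)$. The response $(1-\theta)p_v+\theta g_v(p)$ has sensitivity at most $1+\mu$, and it multiplies every gap by $\theta$. The conclusions then hold with $\eps=(\theta\eps_0)^2/2$. \qed

\end{document}
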